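\documentclass[11pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\gv}[1]{\boldsymbol{#1}}
\newcommand{\prob}[1]{\textup{[\textbf{#1}]}}
\allowdisplaybreaks

\title{Big-$M$ Reformulations of Bilevel Linear Programs:\\ A Sharp Threshold for A Posteriori Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel linear programs (BLPs) are often solved through a mixed-integer linear program (MILP) whose validity depends on a big-$M$ parameter. Ketkov and Prokopyev proved that it is $\mathrm{coNP}$-complete to decide whether a given optimal solution of this MILP is bilevel optimal. In their reduction, $M$ is smaller than a coefficient of the instance. We determine, up to a subexponential factor, how large $M$ must be for the difficulty to disappear. Consider BLPs with $n$ variables and integral data bounded by a fixed $\Delta\ge1$, and let $M=\lceil(c\Delta\sqrt n)^n\rceil$. For $c>1$ and large $n$, the MILP solution is always bilevel optimal. For every $c<1$, verification is $\mathrm{coNP}$-complete, even for min-max problems in which the given solution has value $1$ and the true optimal value is $0$ or $1$. In particular, the continuous min-max case is strongly $\mathrm{coNP}$-complete and is hard to verify approximately. The same threshold holds for strong duality-based reformulations and for BLPs with one leader variable. We also show that the smallest valid big-$M$ is $\mathrm{NP}$-hard to approximate within a factor of $(\Delta\sqrt n)^n2^{-o(n)}$, which nearly matches the guarantee of Hadamard's inequality.
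\end{abstract}

\section{Introduction}\label{sec:intro}

In \textit{bilevel optimization}, a \textit{leader} commits to a decision and a \textit{follower} answers it with an optimal solution of a second problem; see \cite{Kleinert2021} for a survey. We study optimistic \textit{bilevel linear programs} (BLPs):
\begin{subequations}\label{BLP}
\begin{align}
\prob{BLP}:\quad \min_{\vv x,\vv y^*}\;&\vv a^\top\vv x+\vv d^\top\vv y^*\\
\text{s.t. }&\vv H\vv x+\vv G\vv y^*\le\vv h\\
&\vv y^*\in\argmin_{\vv y}\big\{\vv g^\top\vv y:\ \vv L\vv x+\vv F\vv y\le\vv f\big\}.
\end{align}
\end{subequations}
The leader has $n_l$ variables, the follower has $n_f$ variables and $m_f$ constraints, and $n:=n_l+n_f$. An instance is a \textit{min-max} problem if $\vv G=\vv 0$ and $\vv d=-\vv g$. In that case the follower's tie-breaking is irrelevant. We call an instance \textit{$\Delta$-bounded} if all its data are integers of absolute value at most $\Delta$.

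The problem \prob{BLP} is strongly $\mathrm{NP}$-hard \cite{Hansen1992}, and its decision version belongs to $\mathrm{NP}$ \cite{Buchheim2023}. It stays $\mathrm{NP}$-hard when $n_l=1$ \cite{Sugishita2025}. The role of the follower's dimensions is examined in \cite{Buchheim2026}.

The usual single-level model \cite{Audet1997,Fortuny1981} rests on the follower's Karush--Kuhn--Tucker (KKT) conditions. Let
\[
P:=\big\{\gv\lambda\in\mathbb R_+^{m_f}:\ \vv F^\top\gv\lambda+\vv g=\vv 0\big\}
\]
be the follower's dual polyhedron. Given positive \textit{big-$M$} parameters $M^p$ and $M^d$, one solves the mixed-integer linear program (MILP)
\begin{subequations}\label{MILP}
\begin{align}
\min_{\vv x,\vv y,\gv\lambda,\vv u}\;&\vv a^\top\vv x+\vv d^\top\vv y\\
\text{s.t. }&\vv H\vv x+\vv G\vv y\le\vv h,\quad \vv L\vv x+\vv F\vv y\le\vv f,\quad\gv\lambda\in P\label{cons:feas}\\
&\gv\lambda\le M^d\vv u,\quad \vv f-\vv L\vv x-\vv F\vv y\le M^p(\vv 1-\vv u),\quad\vv u\in\{0,1\}^{m_f}.
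\end{align}
\end{subequations}
We say that (\ref{MILP}) \textit{preserves} $(\vv x,\vv y)$ if this point extends to a feasible solution of (\ref{MILP}). Equivalently, $(\vv x,\vv y)$ is bilevel feasible, its follower slacks are at most $M^p$, and the follower has an optimal dual solution at $\vv x$ with entries at most $M^d$.

Parameters that are too small can cut off every bilevel-optimal solution, and trial-and-error tuning may not detect this \cite{Pineda2019}. Kleinert et al.~\cite{Kleinert2020} show that two natural tests of $M^d$ are intractable \textit{a priori}. Buchheim~\cite{Buchheim2023} uses Cramer's rule to compute, in polynomial time, parameters that always preserve an optimal solution. These are far too large for numerical work.

The closest work to ours is by Ketkov and Prokopyev~\cite{Ketkov2026}, who introduce \textit{a posteriori} verification. Their main theorem states that deciding whether a given optimal solution of (\ref{MILP}) is bilevel optimal is $\mathrm{coNP}$-complete, even if $M^p=M^d$. The reduction places a coefficient $\kappa>M^d$ in the follower's problem. For $\Delta$-bounded instances, it therefore covers only $M^d<\Delta$. They extend the result to continuous min-max problems, and note that the extension yields neither strong hardness nor hardness of approximate verification. Their reduction for the preservation of all optimal solutions is also a weak one.

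A wide range of values thus lies between the known hardness results and the known safe bounds. This leads to the following questions:
\begin{itemize}
\item[\textbf{Q1}.] How large must the big-$M$ parameters be before a posteriori verification becomes tractable?
\item[\textbf{Q2}.] Can a polynomial-time algorithm, given an optimal solution of (\ref{MILP}), approximate the smallest valid big-$M$ much better than a determinant bound does?
\end{itemize}
Both answers are expressed through the quantities
\begin{equation}\label{eq:UT}
U(n,\Delta):=\big(\Delta\sqrt{n+1}\big)^{n+1}\qquad\text{and}\qquad T(n,\Delta):=2^{-n^{2/3}}\,U(n,\Delta).
\end{equation}
For $\Delta$-bounded instances with any fixed $\Delta\ge1$, we prove the following:
\begin{itemize}
\item For \textbf{Q1}, let $M^p=M^d=M$. Verification is trivial for $M\ge U(n,\Delta)$ and $\mathrm{coNP}$-complete throughout the range $1\le M\le T(n,\Delta)$, already for min-max problems (Theorem~\ref{thm:main}). In this range it is even hard to verify that the given solution has any nontrivial approximation guarantee (Corollary~\ref{cor:approx}).
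\item If the data are measured by their largest subdeterminant instead, the threshold for $M^d$ can be located exactly (Theorem~\ref{thm:subdet}).
\item Hardness up to $T(n,\Delta)$ also holds for both strong duality-based formulations studied in \cite{Ketkov2026} (Theorem~\ref{thm:sd}), and for problems with a single leader variable (Theorem~\ref{thm:single}).
\item For \textbf{Q2}, it is hard to distinguish instances where $M=2$ is valid in each of four standard senses from those where no $M\le2T(n,\Delta)$ is valid in any of them (Theorem~\ref{thm:global}). Hence, the smallest valid big-$M$ cannot be approximated within $T(n,\Delta)$ unless $\mathrm P=\mathrm{NP}$ (Corollary~\ref{cor:inapprox}).
\end{itemize}

The upper bound follows Buchheim's argument with tighter determinant estimates. Our contribution is the matching hardness, which combines two known tools. The first is the path polyhedron of a digraph, used by Fukuda et al.~\cite{Fukuda1997} and, for big-$M$ verification, in \cite{Ketkov2026}. Deciding whether some vertex of an unbounded polyhedron has a given positive coordinate is also known to be hard; see, e.g., \cite{Reimers2014}. We design a leader who can improve on the given solution exactly when such a dual vertex exists. The second tool is the construction of ill-conditioned matrices by H{\aa}stad~\cite{Hastad1994} and Alon and Vu~\cite{Alon1997}. We adapt it to make that vertex almost as large as Hadamard's inequality permits.

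Section~\ref{sec:kkt} proves the threshold for (\ref{MILP}). Sections~\ref{sec:sd} and~\ref{sec:single} carry it over to strong duality-based formulations and to a single leader variable. Section~\ref{sec:global} answers \textbf{Q2}, and Section~\ref{sec:conclusion} contains closing comments.

\medskip
\noindent\textbf{Notation.} Boldface symbols are vectors or matrices, $\vv 1$ is a vector of ones, and logarithms are to base $2$. We write $z^*$ and $z^{\max}$ for the smallest and the largest objective value of a bilevel-feasible point. An equation in a BLP stands for two inequalities. All paths are directed and simple.

\section{KKT-based reformulation}\label{sec:kkt}

Let $H_x$ be the projection onto $\vv x$ of the set $\{(\vv x,\vv y):\vv H\vv x+\vv G\vv y\le\vv h,\ \vv L\vv x+\vv F\vv y\le\vv f\}$. We work under two assumptions, the first of which is taken from \cite{Ketkov2026}:
\begin{itemize}
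\item[\textbf{A1.}] The set $H_x$ is a non-empty polytope, and the follower has an optimal response to each $\vv x\in H_x$.
\item[\textbf{A2.}] The problem \prob{BLP} has an optimal solution.
\end{itemize}
The verification problem of \cite{Ketkov2026} is the following promise problem:
\begin{itemize}
\item[] \prob{BLP-D}: The input is an instance of \prob{BLP}, parameters $M^p,M^d\in\mathbb Q_{>0}$, and a solution that is promised to be optimal for (\ref{MILP}). Decide whether its part $(\tilde{\vv x},\tilde{\vv y})$ is optimal for \prob{BLP}.
\end{itemize}
We reduce from the complement of the directed two disjoint paths problem:
\begin{itemize}
\item[] \prob{2DP-D}: The input is a digraph $\Gamma=(V,A)$ with distinct nodes $s_1,t_1,s_2,t_2$. Decide whether every $s_1$--$t_1$ path shares a node with every $s_2$--$t_2$ path.
\end{itemize}
By Fortune, Hopcroft and Wyllie~\cite{Fortune1980}, \prob{2DP-D} is $\mathrm{coNP}$-complete.

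\subsection{A safe bound}

\begin{lemma}\label{lem:upper}
For a $\Delta$-bounded instance, every vertex of $P$ has entries at most $U(n,\Delta)$. If $M^p,M^d\ge U(n,\Delta)$, then \textup{(\ref{MILP})} preserves a bilevel-optimal solution.
\end{lemma}
\begin{proof}
By Hadamard's inequality, a square matrix of order at most $n+1$ with entries in $[-\Delta,\Delta]$ has determinant at most $U(n,\Delta)$ in absolute value. By Cramer's rule, each nonzero entry of a vertex of $P$ is, up to sign, a subdeterminant of $(\vv F^\top,\vv g)$ divided by a nonzero integer. This proves the first claim.

Take a bilevel-optimal point, and let $\gv\lambda$ be a vertex of $P$ that is dual optimal there. Let $Q$ be the polyhedron of all $(\vv x,\vv y)$ that satisfy the constraints of both players, with equality in each follower constraint $j$ for which $\lambda_j>0$. All points of $Q$ are bilevel feasible with multiplier $\gv\lambda$, and $Q$ contains the chosen point. Hence, some minimal face of $Q$ consists of bilevel-optimal points.

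This face is the solution set of $r\le n$ linearly independent constraints taken as equations \cite{Schrijver1986}. Choose a nonsingular $r\times r$ submatrix of this system and set the other $n-r$ variables to zero. By the Schur complement formula, each follower slack at the resulting point is a determinant of order $r+1$ in the data, divided by a nonzero integer. So it is at most $U(n,\Delta)$, and the point is preserved.
\end{proof}

\subsection{The min-max construction}

An \textit{amplifier} of order $q$ is a pair $(\vv B,\vv b)$, with $\vv B\in\mathbb Z^{q\times q}$ nonsingular and $\vv b\in\mathbb Z^q$, such that every entry of $\gv\xi:=\vv B^{-1}\vv b$ exceeds $1$. Its \textit{gain} is $K:=\min_k\xi_k$.

Consider an instance of \prob{2DP-D}, and write $s:=s_1$ and $t:=t_2$. We may assume that $\Gamma$ has no loops and that $(s,t)\in A$, since neither affects the answer. Form $\Gamma^+$ by adding the arcs
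\[
e:=(t_1,s_2)\qquad\text{and}\qquad A_0:=\big\{(i,s),\,(t,i):\ i\in V\setminus\{s,t\}\big\}.
\]
New arcs are kept distinct from any parallel arcs of $A$. No $s$--$t$ path in $\Gamma^+$ uses an arc of $A_0$. Splitting a path at $e$, or joining two disjoint paths by $e$, shows that
\begin{equation}\label{eq:link}
\text{some $s$--$t$ path in $\Gamma^+$ uses $e$}\quad\Longleftrightarrow\quad\text{$\Gamma$ is a ``no'' instance.}
\end{equation}

The leader chooses node labels $\vv p$ and arc lengths $\gv\ell$ from the polytope
\[
X:=\big\{(\vv p,\gv\ell)\in[0,1]^V\times[0,1]^A:\ p_s=0,\ p_t=1,\ p_j-p_i\le\ell_{ij}\ \ \forall(i,j)\in A\big\}.
\]
Summing the last constraints along a path gives
\begin{equation}\label{eq:long}
\sum_{(i,j)\in W}\ell_{ij}\ge1\qquad\text{for every $s$--$t$ path $W$ in $\Gamma^+$ that avoids $e$.}
\end{equation}
The follower chooses potentials $\pi_i$, $i\in V\setminus\{s\}$, and a vector $\vv w\in\mathbb R^q$. We put $\pi_s:=0$. For an amplifier $(\vv B,\vv b)$, we define the min-max problem
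\begin{subequations}\label{inst}
\begin{align}
\min_{(\vv p,\gv\ell)\in X}\ \max_{\gv\pi,\vv w}\quad&\pi_t\\
\text{s.t.}\quad&\pi_j-\pi_i\le\ell_{ij}\qquad\forall(i,j)\in A\label{row:A}\\
&\pi_j-\pi_i\le0\qquad\ \ \forall(i,j)\in A_0\label{row:A0}\\
&\pi_{s_2}-\pi_{t_1}-\vv b^\top\vv w\le0\label{row:e}\\
&\vv B^\top\vv w\le\vv 0.\label{row:B}
\end{align}
\end{subequations}
In effect, the follower computes a shortest $s$--$t$ path in which $e$ has length zero. By (\ref{eq:long}), a value below $1$ requires a path through $e$. The amplifier forces large multipliers whenever such a path is used.

For (\ref{inst}), we write $\gv\lambda$ for the multipliers of (\ref{row:A})--(\ref{row:e}), indexed by the arcs of $\Gamma^+$, and $\gv\mu$ for those of (\ref{row:B}). The incidence vector of a path $W$ is denoted by $\gv\lambda^W$.

\begin{lemma}\label{lem:inst}
The instance \textup{(\ref{inst})} satisfies \textup{\textbf{A1}} and \textup{\textbf{A2}} and has the following properties.
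\begin{itemize}
\item[\textup{(a)}] For $(\vv p,\gv\ell)\in X$, every feasible point of the follower has $0\le\pi_t\le1$ and slacks at most $2$.
\item[\textup{(b)}] Every vertex of $P$ equals $(\gv\lambda^W,\lambda_e^W\gv\xi)$ for some $s$--$t$ path $W$ in $\Gamma^+$.
\item[\textup{(c)}] If $M^d<K$, then every feasible solution of \textup{(\ref{MILP})} has objective value $1$.
\item[\textup{(d)}] There is an explicit $0$--$1$ solution of value $1$ that is feasible for \textup{(\ref{MILP})} for all $M^p,M^d\ge1$.
\item[\textup{(e)}] We have $z^{\max}=1$. Moreover, $z^*=1$ if $\Gamma$ is a ``yes'' instance, and $z^*=0$ otherwise.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Constraints (\ref{row:A0}) and the constraint of the arc $(s,t)$ give $0\le\pi_i\le\pi_t\le1$ for all $i\in V$. The slacks of (\ref{row:A}) and (\ref{row:A0}) are therefore at most $2$. Let $\sigma_e\ge0$ and $\gv\sigma=-\vv B^\top\vv w\ge\vv 0$ be the slacks of (\ref{row:e}) and (\ref{row:B}). Since $\vv B\gv\xi=\vv b$,
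\begin{equation}\label{eq:slack}
0\le\sigma_e+\gv\xi^\top\gv\sigma=\pi_{t_1}-\pi_{s_2}\le1.
\end{equation}
As $\gv\xi\ge\vv 1$, these slacks are at most $1$. The zero vector is always feasible for the follower, so $H_x=X$. This set is non-empty (see (d)), and \textbf{A1} follows.

(b) Stationarity in $\gv\pi$ says that $\gv\lambda$ is a nonnegative $s$--$t$ flow of value one in $\Gamma^+$. Stationarity in $\vv w$ reads $\vv B\gv\mu=\lambda_e\vv b$, that is, $\gv\mu=\lambda_e\gv\xi$. This vector is automatically nonnegative. Thus,
\begin{equation}\label{eq:P}
P=\big\{(\gv\lambda,\lambda_e\gv\xi):\ \gv\lambda\text{ is a nonnegative unit $s$--$t$ flow in }\Gamma^+\big\}.
\end{equation}
By flow decomposition \cite{Ahuja1993}, each such flow can be written as
\begin{equation}\label{eq:decomp}
\gv\lambda=\sum_W\beta_W\gv\lambda^W+\gv\lambda^\circ,\qquad\beta_W\ge0,\quad\sum_W\beta_W=1,
\end{equation}
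where $W$ ranges over the $s$--$t$ paths and $\gv\lambda^\circ$ is a nonnegative circulation. Both $\gv\lambda+\gv\lambda^\circ$ and $\gv\lambda-\gv\lambda^\circ$ are nonnegative unit flows. At a vertex we therefore have $\gv\lambda^\circ=\vv 0$, and only one $\beta_W$ is positive.

(c) In a feasible solution of (\ref{MILP}), the bound on $\gv\mu$ gives $\lambda_e\le M^d/K<1$. Hence, some path $W$ with $\beta_W>0$ in (\ref{eq:decomp}) avoids $e$. Its arcs lie in $A$ and have positive multipliers, so their constraints are tight. By (\ref{eq:long}), $\pi_t=\sum_{(i,j)\in W}\ell_{ij}\ge1$, and (a) gives equality.

(d) Let $p_i=\pi_i=1$ for $i=t$, and $p_i=\pi_i=0$ otherwise. Put $\ell_{ij}=p_j$ and $\vv w=\vv 0$. Then $(\vv p,\gv\ell)\in X$. The slack of $(i,j)\in A$ equals $\pi_i$, the slacks of (\ref{row:A0}) are $0$ or $1$, and those of (\ref{row:e}) and (\ref{row:B}) vanish. In particular, the constraint of $(s,t)$ is tight. Set its multiplier and its binary variable to $1$, and set all other multipliers and binary variables to $0$. By (\ref{eq:P}), this solution is feasible.

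(e) Parts (a) and (d) give $z^{\max}=1$. The follower's dual problem minimizes $\sum_{(i,j)\in A}\ell_{ij}\lambda_{ij}$ over $P$, and its optimum is attained at a vertex. For a ``yes'' instance, (b), (\ref{eq:link}) and (\ref{eq:long}) show that this optimum is at least $1$ for every leader decision. Hence, $z^*=1$.

For a ``no'' instance, let $W_1$ and $W_2$ be disjoint $s$--$t_1$ and $s_2$--$t$ paths in $\Gamma$. Put $p_i=0$ on the nodes of $W_1$, $p_i=1$ elsewhere, and $\ell_{ij}=\max\{0,p_j-p_i\}$. This is a $0$--$1$ point of $X$ at which all arcs of $W_1$ and $W_2$ have length zero. Every feasible point of the follower then satisfies
\[
\pi_t\le\pi_{s_2}\le\pi_{t_1}\le\pi_s=0,
\]
where the middle inequality comes from (\ref{eq:slack}). Hence, $z^*=0$. In both cases the optimum is attained, so \textbf{A2} holds.
\end{proof}

\subsection{Amplifiers of nearly maximal gain}

A chain of multiplications by $\Delta$, as in the doubling example of \cite{Buchheim2023}, produces numbers of order $\Delta^q$ only. To gain the further factor $q^{q/2}$, we follow \cite{Hastad1994,Alon1997} and use a matrix that is triangular in the Walsh--Hadamard basis. We need a variant of their construction that allows any $\Delta$, loses only a subexponential factor, and makes all entries of $\gv\xi$ large and positive.

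\begin{lemma}\label{lem:amp}
Fix an integer $\Delta\ge1$. There is $q_0$ such that, for every power of two $q\ge q_0$, one can compute in time polynomial in $q$ an amplifier of order $q$ with entries in $[-\Delta,\Delta]$ and gain
\[
K>2\,T(n,\Delta)\qquad\text{for all $n$ with }q\le n\le q+\sqrt q.
\]
\end{lemma}
\begin{proof}
Let $q=2^m\ge8$. We identify each $i\in\{0,\dots,q-1\}$ with the set of positions of the ones in its binary expansion, so that $|i|$ is the number of ones. Define $\gv\chi_i\in\{-1,1\}^q$ by $\chi_i(k):=(-1)^{|i\cap k|}$ for $0\le k<q$. These vectors are pairwise orthogonal and have squared norm $q$.

\textit{Candidate rows.} For $i\ge1$, let $S_i:=i\cap(i-1)$. This is $i$ without its lowest one, so $|S_i|=|i|-1$. For $C\subseteq S_i$, define $\vv r_{i,C}\in\mathbb Z^q$ by
\[
r_{i,C}(k):=\begin{cases}(\Delta-1)\,\chi_{i-1}(k),&\text{if }k\cap S_i=C\text{ and }\chi_i(k)=\chi_{i-1}(k),\\ \Delta\,\chi_{i-1}(k),&\text{otherwise.}\end{cases}
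\]
Its entries lie in $[-\Delta,\Delta]$. Equivalently, $r_{i,C}(k)$ is $\Delta\chi_{i-1}(k)$ minus the product of $\frac12(\chi_i(k)+\chi_{i-1}(k))$ and the indicator of $k\cap S_i=C$. This indicator equals $2^{-|S_i|}\sum_{R\subseteq S_i}\chi_R(C)\chi_R(k)$. Each $R\subseteq S_i$ is contained in both $i$ and $i-1$, so $\chi_R(k)\chi_j(k)=\chi_{j-R}(k)$ for $j\in\{i-1,i\}$. Therefore,
\begin{equation}\label{eq:row}
\vv r_{i,C}=\Delta\gv\chi_{i-1}-2^{-|i|}\sum_{R\subseteq S_i}\chi_R(C)\big(\gv\chi_{i-R}+\gv\chi_{i-1-R}\big).
\end{equation}

\textit{Choice of rows.} We define integers $\omega_0,\dots,\omega_{q-1}$ recursively, starting from $\omega_0:=1$. For $i\ge1$ and $C\subseteq S_i$, let
\[
E_i(C):=\sum_{\emptyset\ne R\subseteq S_i}\chi_R(C)\big(\omega_{i-R}+\omega_{i-1-R}\big),
\]
which involves only earlier terms. For nonempty $R\subseteq S_i$ we have $\sum_{C\subseteq S_i}\chi_R(C)=0$. Hence, the numbers $E_i(C)$ sum to zero, and we can choose $C_i$ with $E_i(C_i)\le0$. Set
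\begin{equation}\label{eq:rec}
\omega_i:=\big(\Delta2^{|i|}-1\big)\omega_{i-1}-E_i(C_i)\ \ge\ \big(\Delta2^{|i|}-1\big)\omega_{i-1}.
\end{equation}
The sequence is positive and nondecreasing. It follows that $|E_i(C)|\le q\,\omega_{i-1}$ and $\omega_i\le2\Delta q\,\omega_{i-1}$. All numbers thus have polynomial encoding length. Each step examines at most $q$ sets $C$, so the computation takes polynomial time.

Let $\vv B_0$ have the rows $\gv\chi_0,\vv r_{1,C_1},\dots,\vv r_{q-1,C_{q-1}}$. By (\ref{eq:row}), row $i$ is a combination of $\gv\chi_0,\dots,\gv\chi_i$ in which $\gv\chi_i$ has a nonzero coefficient. Hence, $\vv B_0$ is nonsingular. The vector $\gv\xi^0:=\frac1q\sum_i\omega_i\gv\chi_i$ satisfies $\gv\chi_i^\top\gv\xi^0=\omega_i$ for all $i$. By (\ref{eq:row}) and (\ref{eq:rec}),
\[
\vv r_{i,C_i}^\top\gv\xi^0=\Delta\omega_{i-1}-2^{-|i|}\big(\omega_i+\omega_{i-1}+E_i(C_i)\big)=0\qquad(i\ge1).
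\]
Thus, $\vv B_0\gv\xi^0=\vv b:=(1,0,\dots,0)^\top$. Obtain $\vv B$ by multiplying each column $k$ of $\vv B_0$ by $\chi_{q-1}(k)$. Then $\gv\xi=\vv B^{-1}\vv b$ satisfies
\[
\xi_k=\chi_{q-1}(k)\,\xi^0_k\ \ge\ \frac1q\Big(\omega_{q-1}-\sum_{i=0}^{q-2}\omega_i\Big)\qquad\text{for all }k.
\]

\textit{The gain.} Since $|q-2|=m-1$ and $|q-1|=m$, inequality (\ref{eq:rec}) gives $\omega_{q-2}\ge(q/2-1)\omega_{q-3}$ and $\omega_{q-1}\ge(q-1)\omega_{q-2}$. Consequently,
\[
\sum_{i=0}^{q-2}\omega_i\le\omega_{q-2}+(q-2)\,\omega_{q-3}\le3\,\omega_{q-2}\le\tfrac12\,\omega_{q-1},
\]
and $K\ge\omega_{q-1}/(2q)$. Let $\alpha:=\log(3/2)<0.59$. Summing over $0\le i<q$, we have $\sum_i|i|=qm/2$ and $\sum_i2^{-|i|}=(3/2)^m=q^\alpha$. Using $1-x\ge4^{-x}$ on $[0,\frac12]$, we obtain
\[
\omega_{q-1}\ \ge\ \prod_{i=1}^{q-1}\Delta2^{|i|}\big(1-2^{-|i|}\big)\ \ge\ \Delta^{q-1}q^{q/2}\,4^{-q^\alpha}.
\]
Hence, $\log K\ge q\log(\Delta\sqrt q)-2q^\alpha-\log(2\Delta q)$, and $K>1$ for large $q$. On the other hand, $n+1\le q(1+2/\sqrt q)$ implies
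\[
\log U(n,\Delta)\le q\log(\Delta\sqrt q)+O(\sqrt q\log q).
\]
So $\log(U(n,\Delta)/K)\le2q^\alpha+O(\sqrt q\log q)$. For large $q$, this is less than $q^{2/3}-1\le n^{2/3}-1$, which proves the claim.
\end{proof}

\subsection{The threshold}

A \textit{big-$M$ rule} is a function $M(n)$ with rational values at least $1$ that is computable in time polynomial in $n$. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix an integer $\Delta\ge1$ and a big-$M$ rule. Consider \prob{BLP-D} for $\Delta$-bounded instances with $M^p=M^d=M(n)$.
\begin{itemize}
\item[\textup{(i)}] Whenever $M(n)\ge U(n,\Delta)$, the answer is ``yes''.
\item[\textup{(ii)}] If $M(n)\le T(n,\Delta)$ for all large $n$, then the problem is $\mathrm{coNP}$-complete. This holds even for min-max instances in which the given solution has value $z^{\max}=1$ and $z^*\in\{0,1\}$.
\end{itemize}
In particular, let $M(n)=\lceil(c\Delta\sqrt n)^n\rceil$ with a fixed rational $c>0$. The problem is $\mathrm{coNP}$-complete if $c<1$, and its answer is ``yes'' for all large $n$ if $c>1$.
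\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:upper}, the optimal value of (\ref{MILP}) is $z^*$. Its feasible solutions are bilevel feasible, so its optimal solutions are bilevel optimal.

(ii) The proof of Lemma~\ref{lem:upper} yields a bilevel-optimal point of polynomial encoding length. Its bilevel feasibility can be checked by linear programming, and it certifies a ``no'' answer. The problem is therefore in $\mathrm{coNP}$, as also shown in \cite{Ketkov2026}.

Given an instance of \prob{2DP-D}, let $N:=2|V|+|A|-1$ be the number of variables of (\ref{inst}) other than $\vv w$. Increase the constant $q_0$ of Lemma~\ref{lem:amp} so that $M(n)\le T(n,\Delta)$ for $n\ge q_0$. Let $q$ be the smallest power of two with $q\ge\max\{N^2,q_0\}$, and build (\ref{inst}) with the amplifier of Lemma~\ref{lem:amp}. This takes polynomial time and gives a $\Delta$-bounded instance with $n=q+N\le q+\sqrt q$ variables. Hence, $1\le M(n)<K$.

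By Lemma~\ref{lem:inst}(c), the solution in Lemma~\ref{lem:inst}(d) is optimal for (\ref{MILP}), whatever the answer for $\Gamma$. By Lemma~\ref{lem:inst}(e), it is bilevel optimal exactly when $\Gamma$ is a ``yes'' instance.

The last assertion follows from $1\le U(n,\Delta)/(\Delta\sqrt n)^n\le2\Delta\sqrt{n+1}$ and $n^{2/3}=o(n)$.
\end{proof}

Taking $\Delta=1$ and $M(n)=1$ shows that \prob{BLP-D} is strongly $\mathrm{coNP}$-complete for min-max problems, with every input number in $\{-1,0,1\}$. This special case already implies the hardness statements of Theorems~1 and~3 in \cite{Ketkov2026}.

\begin{remark}
Suppose that (\ref{MILP}) is solved for $M=1,2,4,\dots$ on the instances above. One and the same solution is optimal in all rounds with $M\le T(n,\Delta)$, and there are $(\frac12+o(1))\,n\log n$ such rounds. From the second round on, none of its slacks or multipliers reaches $M$, so it passes the trial-and-error test examined in \cite{Pineda2019}. After $\lceil n^{2/3}\rceil+1$ further rounds, $M$ is at least $U(n,\Delta)$, a value that was known to be safe from the start.
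\end{remark}

Approximate verification is defined in \cite{Ketkov2026} relative to the range of the objective:
\begin{itemize}
\item[] \prob{BLP-D$_\varepsilon$}: For an input of \prob{BLP-D} with finite $z^{\max}$, decide whether $\vv a^\top\tilde{\vv x}+\vv d^\top\tilde{\vv y}-z^*\le\varepsilon(z^{\max}-z^*)$.
\end{itemize}
The inequality always holds for $\varepsilon=1$. Every smaller value is hard, also in the continuous min-max case.

\begin{corollary}\label{cor:approx}
Under the conditions of Theorem~\textup{\ref{thm:main}(ii)}, \prob{BLP-D$_\varepsilon$} is $\mathrm{coNP}$-hard for min-max problems for every $\varepsilon\in[0,1)$, even if $\varepsilon$ depends on $n$.
\end{corollary}
\begin{proof}
On the constructed instances, the inequality reads $0\le0$ if $\Gamma$ is a ``yes'' instance, and $1\le\varepsilon$ otherwise.
\end{proof}

With an amplifier of order one, the same construction gives an exact threshold in terms of subdeterminants. Moreover, only one big-$M$ inequality is then in doubt.

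\begin{theorem}\label{thm:subdet}
Fix an integer $D\ge2$. Consider \prob{BLP-D} for instances in which $(\vv F^\top,\vv g)$ is integral with all subdeterminants in $[-D,D]$, and $M^p$ bounds the follower slacks of all bilevel-feasible points. If $M^d\ge D$, the answer is ``yes''. For every fixed rational $M^d\in[1,D)$, the problem is strongly $\mathrm{coNP}$-complete. This holds even for min-max problems in which all multipliers except a specified one are at most $1$ at every vertex of $P$.
\end{theorem}
\begin{proof}
By Cramer's rule, the vertices of $P$ have entries at most $D$. For $M^d\ge D$, all bilevel-feasible points are therefore preserved. Membership in $\mathrm{coNP}$ follows as before.

For hardness, use (\ref{inst}) with $M^p=2$, $q=1$, $\vv B=(1)$ and $\vv b=(D)$, so that $K=D$. Lemma~\ref{lem:inst} gives all claims except the bound on subdeterminants. Consider the matrix formed by the rows of $\vv F$ and by $\vv g^\top$. Without the column of $w$, each row has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. This part is totally unimodular. Now take a square submatrix that contains the column of $w$. If it contains row (\ref{row:B}), expansion along that row gives a determinant in $\{0,\pm1\}$. Otherwise, expansion along the column of $w$ gives a determinant in $\{0,\pm D\}$.
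\end{proof}

\section{Strong duality-based reformulations}\label{sec:sd}

Let \prob{BLP$'$} be a min-max instance of \prob{BLP} with the added constraint $\vv x\in\{0,1\}^{n_l}$, where $n_l\ge1$. We assume that the leader has a feasible decision and that the follower has an optimal response to each such decision. Following \cite{Zare2019,Ketkov2026}, the products $x_i\lambda_j$ are linearized by
\begin{equation}\label{eq:mc}
0\le u_{ij}\le\lambda_j,\qquad\lambda_j-M(1-x_i)\le u_{ij}\le Mx_i\qquad\forall i,j.
\end{equation}
For binary $\vv x$, these inequalities hold exactly when $u_{ij}=x_i\lambda_j$ and $0\le\lambda_j\le M$ for all $i,j$. Then $\Phi(\gv\lambda,\vv u):=\vv f^\top\gv\lambda-\sum_{i,j}L_{ji}u_{ij}$ equals $(\vv f-\vv L\vv x)^\top\gv\lambda$. Two formulations are studied in \cite{Ketkov2026}. The first imposes strong duality, and the second replaces the follower's problem by its dual:
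\begin{align}
&\min\big\{\vv a^\top\vv x+\vv d^\top\vv y:\ \vv x\in\{0,1\}^{n_l},\ \text{(\ref{cons:feas})},\ \text{(\ref{eq:mc})},\ \vv g^\top\vv y=-\Phi(\gv\lambda,\vv u)\big\},\label{SD}\\
&\min\big\{\vv a^\top\vv x+\Phi(\gv\lambda,\vv u):\ \vv x\in\{0,1\}^{n_l},\ \vv H\vv x\le\vv h,\ \gv\lambda\in P,\ \text{(\ref{eq:mc})}\big\}.\label{MM}
\end{align}
Each of them gives a verification problem:
\begin{itemize}
\item[] \prob{BLP-D$'$} and \prob{MM-D$'$}: The input is an instance of \prob{BLP$'$}, a parameter $M$, and an optimal solution of (\ref{SD}) or (\ref{MM}), respectively. Decide whether its leader decision is optimal for \prob{BLP$'$}.
\end{itemize}

\begin{theorem}\label{thm:sd}
Fix an integer $\Delta\ge1$ and a big-$M$ rule. Consider \prob{BLP-D$'$} and \prob{MM-D$'$} for $\Delta$-bounded instances with $M=M(n)$. Whenever $M(n)\ge U(n,\Delta)$, the answer to both is ``yes''. If $M(n)\le T(n,\Delta)$ for all large $n$, both are $\mathrm{coNP}$-complete.
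\end{theorem}
\begin{proof}
The first claim holds because no vertex of $P$ is cut off, by Lemma~\ref{lem:upper}. Both problems are in $\mathrm{coNP}$, since a better binary decision can be evaluated by linear programming.

For \prob{BLP-D$'$}, take the instance of Theorem~\ref{thm:main} and require $(\vv p,\gv\ell)$ to be binary. The leader decisions constructed in Lemma~\ref{lem:inst}(d) and (e) are binary. The proof of Lemma~\ref{lem:inst}(c) uses only feasibility, complementary slackness and the bound on the multipliers, all of which hold in (\ref{SD}). The reduction therefore applies unchanged.

In (\ref{MM}), a fractional flow through $e$ can lower the objective, so we charge the leader for access to this arc. Add a binary leader variable $\theta$. Replace the right-hand sides of (\ref{row:A}) and (\ref{row:e}) by $2\ell_{ij}$ and $2\theta$, and let the leader minimize $\pi_t-\theta$. The coefficients $2$ are removed by giving the leader a second, equal copy of $\gv\ell$ and of $\theta$. Choose $q$ as in Theorem~\ref{thm:main}, with $N$ counting the new variables too. The instance is $\Delta$-bounded, and $K>2M(n)$.

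The polyhedron $P$ is still given by (\ref{eq:P}). For a unit flow $\gv\lambda$, the sum of $(p_j-p_i)\lambda_{ij}$ over all arcs of $\Gamma^+$ is $p_t-p_s=1$. The difference $p_j-p_i$ is at most $\ell_{ij}$ on $A$, at most $0$ on $A_0$, and at most $1$ on $e$. Hence, $\sum_A\ell_{ij}\lambda_{ij}\ge1-\lambda_e$. On all of $P$, the objective of the dualized problem thus satisfies
\[
-\theta+2\sum_{(i,j)\in A}\ell_{ij}\lambda_{ij}+2\theta\lambda_e\ \ge\ \begin{cases}1,&\text{if }\theta=1,\\2-2\lambda_e,&\text{if }\theta=0.\end{cases}
\]
In (\ref{MM}) we have $\lambda_e\le M(n)/K<\frac12$, so every feasible solution has value at least $1$. This value is attained by $\theta=1$ together with the leader decision and the multipliers of Lemma~\ref{lem:inst}(d). That solution is therefore optimal for (\ref{MM}).

In the bilevel problem, every decision with $\theta=1$ has value $1$, by the displayed bound and the flow on the arc $(s,t)$. For $\theta=0$, all values are twice those of (\ref{inst}). Their minimum is $2$ if $\Gamma$ is a ``yes'' instance, and $0$ otherwise. The given decision is thus bilevel optimal exactly in the first case.
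\end{proof}

\section{Analysis of the single-variable case}\label{sec:single}

A min-max problem with $n_l=1$ minimizes a concave function over an interval, so it is solved by checking two endpoints. Without the min-max structure, one leader variable is enough for hardness up to $T(n,\Delta)$. We use the following problem:
\begin{itemize}
\item[] \prob{SV-D}: The input is a rational instance of \prob{BLP} with $n_l=1$ and $z^*\in\{-1,0\}$. The only leader constraints are $0\le x\le1$, and the follower constraints include $\vv 0\le\vv y\le\vv 1$. Decide whether $z^*=0$.
\end{itemize}
In the proof of their Theorem~1, Sugishita and Carvalho~\cite{Sugishita2025} map a Boolean formula in polynomial time to such an instance, with $z^*=-1$ if the formula is satisfiable and $z^*=0$ otherwise. Hence, \prob{SV-D} is $\mathrm{coNP}$-hard. They also show that testing an arbitrary candidate for optimality is $\mathrm{coNP}$-complete. Our task is to make the candidate optimal for (\ref{MILP}) when $M$ is nearly as large as $U(n,\Delta)$.

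\begin{theorem}\label{thm:single}
Fix an integer $\Delta\ge1$ and a big-$M$ rule with $2^{\sqrt n}\le M(n)\le T(n,\Delta)$ for all large $n$. Then \prob{BLP-D} with $M^p=M^d=M(n)$ is $\mathrm{coNP}$-complete for $\Delta$-bounded instances with $n_l=1$ whose only leader constraints are $0\le x\le1$. This holds even if the given solution has value $z^{\max}$.
\end{theorem}
\begin{proof}
Membership in $\mathrm{coNP}$ follows as in Theorem~\ref{thm:main}. We reduce from \prob{SV-D}.

\textit{A starting point.} Find some $\bar x\in H_x$ by linear programming, and let $\varphi$ be the follower's optimal value at $\bar x$. Let $\bar{\vv y}$ minimize $\vv d^\top\vv y$ over the follower's feasible set at $\bar x$, subject to $\vv g^\top\vv y\le\varphi$. We may assume that $a\bar x+\vv d^\top\bar{\vv y}\ge0$. Otherwise the answer is ``no'', and we continue with the fixed ``no'' instance given by $a=-1$, $d=g=0$ and $x,y\in[0,1]$, taking $\bar x=\bar y=0$.

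Let $\rho\ge0$ be an optimal multiplier of $\vv g^\top\vv y\le\varphi$, computed in polynomial time. Then $\bar{\vv y}$ minimizes both $(\vv d+\rho\vv g)^\top\vv y$ and $\vv g^\top\vv y$ over the follower's feasible set at $\bar x$. Replace $\vv g$ by $(\rho+1)\vv g$. The bilevel problem is unchanged, and $\bar{\vv y}$ now minimizes $(\vv g+\vv d)^\top\vv y$ over that set.

\textit{Unit coefficients.} Multiply $(a,\vv d,\vv g)$ by one positive integer, and each follower constraint by a positive integer, to make the data integral. An integral affine function of $(x,\vv y)$ can be evaluated from $x$, $\vv y$, $0$ and $1$ by polynomially many copies, additions and subtractions, using the binary expansions of its coefficients. A doubling is a copy followed by an addition. Represent each step by a new follower variable and an equation with coefficients in $\{-1,0,1\}$. Do this for the entries of $\vv Lx+\vv F\vv y-\vv f$, and replace each original constraint by a sign constraint on the corresponding variable. In the same way, introduce variables $\gamma=\vv g^\top\vv y$ and $\zeta=ax+\vv d^\top\vv y$.

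The new variables are affine functions of $(x,\vv y)$, so the resulting $1$-bounded instance $\mathcal I$ is equivalent to the scaled one. Its follower minimizes $\gamma$ over a polytope $Y(x)$ of vectors $\vv v$, and its leader minimizes $\zeta$. The optimal value of $\mathcal I$ is $0$ for a ``yes'' instance and negative otherwise. The extension $\bar{\vv v}$ of $\bar{\vv y}$ has $\bar\zeta\ge0$ and minimizes $\gamma+\zeta$ over $Y(\bar x)$. Compute an optimal dual solution $\bar{\gv\lambda}$ of this last linear program. Let $M_0$ be the maximum of $1$, $\bar\zeta$, the entries of $\bar{\gv\lambda}$, and the slacks of $\bar{\vv v}$. It has polynomial encoding length.

\textit{The instance.} Let $N$ be the number of variables of $\mathcal I$ plus one. Take $q_0$ as in Lemma~\ref{lem:amp}, and large enough for the assumed bounds on $M(n)$ to hold when $n\ge q_0$. Let $q$ be the smallest power of two with $q\ge\max\{N^2,\lceil\log M_0\rceil^2,q_0\}$. With the amplifier of Lemma~\ref{lem:amp}, consider
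\begin{subequations}\label{inst:single}
\begin{align}
\min\quad&\zeta+\eta\\
\text{s.t.}\quad&0\le x\le1\\
&(\vv v,\eta,\vv w)\in\argmin\big\{\gamma-\eta:\ \vv v\in Y(x),\ \ \zeta+\eta\le0,\ \ \eta-\vv b^\top\vv w\le0,\ \ \vv B^\top\vv w\le\vv 0\big\}.
\end{align}
\end{subequations}
This instance is $\Delta$-bounded, it has $n=q+N$ variables, and $M_0\le M(n)<K$. The follower is feasible whenever $Y(x)\ne\emptyset$. Its feasible points satisfy $\eta\le\vv b^\top\vv w=\gv\xi^\top\vv B^\top\vv w\le0$, so \textbf{A1} holds. All leader objective values are at most $0$. Let $\nu_1$, $\nu_2$ and $\gv\mu$ be the multipliers of the three new groups of constraints. Stationarity in $\eta$ and $\vv w$ gives
\[
\nu_1+\nu_2=1\qquad\text{and}\qquad\gv\mu=\nu_2\gv\xi.
\]

Consider a bilevel-feasible point with $\zeta+\eta<0$, and any optimal dual solution. Complementary slackness gives $\nu_1=0$, so $\nu_2=1$ and $\gv\mu=\gv\xi$. Since $K>M(n)$, this point is not preserved by (\ref{MILP}). Complementary slackness also gives $\vv w=\vv 0$ and $\eta=0$. As $\nu_1=0$, the KKT conditions in $\vv v$ say that $\vv v$ minimizes $\gamma$ over $Y(x)$. Thus, $(x,\vv v)$ is bilevel feasible for $\mathcal I$ with the same negative value. Conversely, let $(x,\vv v)$ be bilevel feasible for $\mathcal I$ with $\zeta<0$. Then $(\vv v,0,\vv 0)$ is an optimal response in (\ref{inst:single}), since it minimizes $\gamma$ and maximizes $\eta$.

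Finally, take $(x,\vv v,\eta,\vv w)=(\bar x,\bar{\vv v},-\bar\zeta,\vv 0)$ with the multipliers $\bar{\gv\lambda}$, $\nu_1=1$, $\nu_2=0$ and $\gv\mu=\vv 0$. This point satisfies the KKT conditions and has value $0=z^{\max}$. Its slacks and multipliers are at most $M_0$. No point of negative value is preserved, so it is optimal for (\ref{MILP}). By the previous paragraph, (\ref{inst:single}) has the same optimal value as $\mathcal I$ and attains it. Hence, \textbf{A2} holds, and the point is bilevel optimal exactly for ``yes'' instances of \prob{SV-D}.
\end{proof}

\section{Global verification and the smallest valid big-$M$}\label{sec:global}

We now turn from a single solution to the parameter $M=M^p=M^d$ itself. The following notions of validity appear in \cite{Kleinert2020,Buchheim2023,Ketkov2026}:
\begin{itemize}
\item[\textbf{V1.}] Formulation (\ref{MILP}) preserves at least one bilevel-optimal solution.
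\item[\textbf{V2.}] Formulation (\ref{MILP}) preserves all bilevel-optimal solutions.
\item[\textbf{V3.}] For every $\vv x\in H_x$, the follower has an optimal dual solution with entries at most $M$.
\item[\textbf{V4.}] Every vertex of $P$ has entries at most $M$.
\end{itemize}
In \cite{Ketkov2026}, a posteriori hardness of these conditions is obtained from three different reductions. The instance (\ref{inst}) handles all four at once, with a nearly maximal gap.

\begin{theorem}\label{thm:global}
Fix an integer $\Delta\ge1$. Suppose that we are given a $\Delta$-bounded min-max instance and a solution that is optimal for \textup{(\ref{MILP})} for all $M\in[1,2T(n,\Delta)]$. It is $\mathrm{coNP}$-hard to distinguish the following cases:
\begin{itemize}
\item[] \textup{``Yes'':} $M=2$ satisfies all of \textup{\textbf{V1}--\textbf{V4}}.
\item[] \textup{``No'':} no $M\le2T(n,\Delta)$ satisfies any of \textup{\textbf{V1}--\textbf{V4}}.
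\end{itemize}
\end{theorem}
\begin{proof}
Use the instance and the solution from the proof of Theorem~\ref{thm:main}. Since $K>2T(n,\Delta)$, the solution is optimal in the stated range by Lemma~\ref{lem:inst}(c) and (d).

Let $\Gamma$ be a ``yes'' instance. By (\ref{eq:link}) and Lemma~\ref{lem:inst}(b), all vertices of $P$ are $0$--$1$ vectors. This gives \textbf{V4}, and hence \textbf{V3}. By Lemma~\ref{lem:inst}(a), $M=2$ then preserves every bilevel-feasible point, which gives \textbf{V1} and \textbf{V2}.

Let $\Gamma$ be a ``no'' instance, and let $M<K$. By Lemma~\ref{lem:inst}(c) and (e), no optimal solution is preserved, so \textbf{V1} and \textbf{V2} fail. If \textbf{V3} held, then the pair $(M^p,M^d)=(2,M)$ would preserve a point of value $0$, contrary to Lemma~\ref{lem:inst}(c). Thus \textbf{V3} fails, and so does \textbf{V4}.
\end{proof}

With $\Delta=1$ and $M=2$, each of the four conditions is strongly $\mathrm{coNP}$-hard to verify a posteriori. For \textbf{V2} and \textbf{V3}, this strengthens Corollary~4 and Theorem~6 of \cite{Ketkov2026}, which rest on the partition problem. The size of the gap also answers \textbf{Q2}.

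\begin{corollary}\label{cor:inapprox}
Fix an integer $\Delta\ge1$ and one of \textup{\textbf{V1}--\textbf{V4}}. Let $M^*$ be the infimum of the valid values $M\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a valid $M\le T(n,\Delta)\,M^*$ for all $\Delta$-bounded min-max instances with finite $M^*$. This remains true if the algorithm also receives a solution as in Theorem~\textup{\ref{thm:global}}.
\end{corollary}
\begin{proof}
Such an algorithm would return a value at most $2T(n,\Delta)$ in the first case of Theorem~\ref{thm:global}, and a larger value in the second.
\end{proof}

For \textbf{V1}, \textbf{V3} and \textbf{V4}, the value $\lceil U(n,\Delta)\rceil$ is always valid by Lemma~\ref{lem:upper}. It achieves the ratio $\lceil U(n,\Delta)\rceil$ using nothing but $n$ and $\Delta$. For these three notions, Corollary~\ref{cor:inapprox} is therefore tight up to a factor of $O(2^{n^{2/3}})$.

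\section{Conclusion}\label{sec:conclusion}

We have located the point at which a posteriori verification of big-$M$ formulations changes from $\mathrm{coNP}$-complete to trivial. For $n$ variables and integral data bounded by a fixed $\Delta$, it lies at $(\Delta\sqrt n)^n$, up to a subexponential factor. Below this point, it is hard to tell whether an optimal solution of the MILP is bilevel optimal, even when it is known to be a worst feasible solution. Unless $\mathrm{NP}=\mathrm{coNP}$, its optimality does not always have a short certificate. In the worst case, solving the MILP and increasing $M$ thus certifies almost nothing beyond what Hadamard's inequality gives in advance.

Our results do not classify the values between $T(n,\Delta)$ and $U(n,\Delta)$. They also concern the formulation built from the data as given. Rescaling the follower's constraints changes both the multipliers and $\Delta$, and we make no claim about the size of valid parameters after such preprocessing.

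\end{document}
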